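# Convex sets on which the partially finite Slater condition is necessary, for all linear equations of nullity at least two

Claude

*Autonomous unpublished manuscript*

We consider convex programs

(P) $\quad\inf\{f(x): Ax=b,\ x\in C\}$,

where $A$ is a continuous linear operator on a Banach space $X$. When $A$ has finite rank, a feasible point in the quasi relative interior of $C$ guarantees Lagrange multipliers. We show that every infinite dimensional separable $X$ contains a compact convex set $C$, with dense affine hull, for which the converse holds *simultaneously* for all $A$ with $\dim\ker A\ge2$ and all feasible $b$. Namely, if multipliers exist for a nonmeager set of linear objectives, then $A$ has finite rank and some feasible point is quasi relatively interior. Such sets are dense among the compact convex sets. We deduce that separable Hilbert space contains a closed convex cone $K$ whose sum with a closed subspace $L$ of codimension at least three is closed in just two cases: $L$ meets the interior of $K$, or $L$ is finite dimensional and meets $K$ only at the origin. In the opposite direction, every closed convex set $C$ in an infinite dimensional Hilbert space with $\operatorname{cone}(C-C)=X$ admits systems of infinite rank for which multipliers always exist.

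*Key words:* Constraint qualifications, quasi relative interior, partially finite programs, infinite programs, strong CHIP, closure of sums of cones, Bing maps.

## 1. Introduction

This paper asks how far the multiplier theory of partially finite programs can be extended. Borwein and Lewis [3], following Borwein and Wolkowicz [4], proved that (P) has Lagrange multipliers if there are finitely many equations and some feasible point lies in the quasi relative interior (qri) of $C$. The strength of this theorem is that it applies to every convex set, however thin.

Jeyakumar and Wolkowicz [12] sought to remove the finiteness assumption. They reduced the problem to the closure of a sum of two cones and proposed two remedies: local compactness of one cone, and conditions based on the strong quasi relative interior. Further sufficient conditions are compared or developed in [5, 11, 18]. The strong conical hull intersection property (strong CHIP) [8] and the closed cone condition [6] are weaker still, and are close to being restatements of the multiplier rule. These results leave open whether a given set $C$ admits *any* substantial infinite system of equations to which they apply.

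We show that it need not. In each infinite dimensional separable Banach space we construct a compact convex set $C$ with the following property. For every $A$ with $\dim\ker A\ge2$ and every $b\in A(C)$, the multiplier rule holds if and only if the hypotheses of Borwein and Lewis hold. Otherwise multipliers fail for a residual set of linear objectives. On this set, therefore, no constraint qualification can cover a further system of nullity at least two. The restriction on the nullity is unavoidable (Remark 4.1).

Compactness alone does not explain this. A compact ellipsoid or cube in $\ell_2$, centred at the origin and aligned with the axes, satisfies the multiplier rule for the infinite system $x_2=x_4=\dots=0$. The reason is that the projection onto the solution space maps the set into itself.

Individual infinite programs for which qri conditions fail are well known; see [11, 18]. There are also converses of the interior point condition [10] and of Dieudonné's closedness theorem [1], in which the offending partner is chosen after the data are given. Here one set, fixed in advance, must defeat every system of infinite rank at every feasible right-hand side. We know of no earlier result of this kind.

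The closest construction is Read's renorming of $c_0$ with no proximinal subspace of finite codimension at least two [16]; see also [13]. From it we take the idea of perturbing a norm by a rapidly decreasing series, so that remote partial derivatives record the position of the point. Read's proof ends with a dimension count in a finite dimensional annihilator. That count is unavailable here, because both the rank and the nullity of $A$ may be infinite. We use instead a continuous function that is constant on no arc. Such functions come from Bing's hereditarily indecomposable continua [2], through a theorem of Krasinkiewicz [14] and Levin [15].

Section 2 contains the preliminaries and Section 3 constructs the set. The main theorem is proved in Section 4, with applications to infinite constrained interpolation. Section 5 treats cones and the closure of sums, and shows that in Hilbert space the examples cannot be generating. Section 6 summarizes the results.

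## 2. Preliminaries and a sequence of oscillating functions

All spaces are real Banach spaces, and all operators are continuous and linear. In (P), $A:X\to Y$ is an operator, $C\subset X$ is closed and convex, and $f:X\to\mathbb R$ is continuous and convex. For $K\subset X$ we write
$$K^+=\{u\in X^*:\langle u,x\rangle\ge0\ \ \forall x\in K\},\qquad K^-=-K^+,\qquad K^\perp=K^+\cap K^- .$$
Thus $(C-x)^-$ is the normal cone to $C$ at $x$. A point $x\in C$ belongs to $\operatorname{qri}C$ exactly when this cone is a subspace [3]. We put
$$D=\{x:Ax=b\},\qquad F=C\cap D,\qquad N=(\ker A)^\perp .$$
The range of $A^*$ lies in $N$, and equals $N$ if $A$ has closed range. The subspace $N$ is finite dimensional exactly when $A$ has finite rank, and $X^*/N\cong(\ker A)^*$.

We say that $f$ *has a multiplier* if there are $x\in F$ and $\lambda\in Y^*$ with
$$0\in\partial f(x)+A^*\lambda+(C-x)^-. \tag{2.1}$$
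In that case $x$ solves (P), and the same $\lambda$ serves at every solution. We compare the following two statements.

(LM) Every continuous convex $f$ for which (P) has a solution has a multiplier.

(PF) $A$ has finite rank and $F\cap\operatorname{qri}C\neq\emptyset$.

Condition (PF) is (CQ1) of [12] for a partially finite program. If $A$ has closed range, then (LM) is the strong CHIP of the pair $C,D$. We record three known facts.

**Lemma 2.1.** (a) *If $A$ has closed range and $b$ is interior to $A(C)$ relative to $A(X)$, then* (LM) *holds.*

(b) *If $C$ has dense affine hull, then* (PF) *implies* (LM).

(c) *If $K$ is a closed convex cone and $L$ is a finite dimensional subspace with $K\cap L=\{0\}$, then $K+L$ is closed.*

**Proof.** Part (a) is the classical interior point theorem; see [17] or [12, Theorem 5.1]. Part (c) is a case of Dieudonné's theorem [9].

Part (b) is contained in [3], and also follows from (a). Indeed, the normal cone at $\hat x\in F\cap\operatorname{qri}C$ is a subspace, so its elements are constant on $C$ and hence zero. No nonzero functional on the finite dimensional space $A(X)$ can then support $A(C)$ at $b$. □

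An *arc* is a homeomorphic image of $[0,1]$. The image of a nonconstant continuous path in a metric space contains an arc. A continuum is *indecomposable* if it is not the union of two proper subcontinua.

**Lemma 2.2** (Krasinkiewicz [14], Levin [15]). *On every compact metric space $Q$ there is a continuous function $h:Q\to[0,1]$ such that every continuum contained in a level set of $h$ is indecomposable. In particular, $h$ is constant on no arc.* □

Let $|\cdot|$ be the norm of $\ell_2$, with closed unit ball $B$ and unit sphere $S$. Arcs in $S$ are taken in the norm topology. We combine Lemma 2.2 with the classical interpolation property of lacunary cosines.

**Lemma 2.3.** *There are odd, weakly continuous functions $\psi_k:B\to[-1,1]$ with the following property. For every arc $\Gamma\subset S$ there is $k_0$ such that, for each choice of signs $\sigma_k=\pm1$, some $z\in\Gamma$ satisfies*
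$$\sigma_k\psi_k(z)\ge\tfrac12\qquad\text{for all }k\ge k_0. \tag{2.2}$$

**Proof.** The map $q(z)=(z_iz_j)_{i,j\ge1}$ is continuous from the weakly compact ball $B$ onto a compact metrizable subset $Q$ of $[-1,1]^{\mathbb N\times\mathbb N}$. We have $q(z)=q(z')$ exactly when $z'=\pm z$. Take $h$ on $Q$ from Lemma 2.2, let $\chi(t)=\max\{-1,\min\{1,t\}\}$, and define
$$o_k(z)=\chi\Big(\sum_{i=1}^k k^{\,k+1-i}z_i\Big),\qquad \psi_k(z)=o_k(z)\cos\big(2\pi6^k\,h(q(z))\big).$$
These functions are odd and weakly continuous.

Given $\Gamma$, let $j$ be the first coordinate that does not vanish identically on it. There are a subarc $\Gamma'$, a sign $\tau$ and $c>0$ such that $\tau z_j\ge c$ on $\Gamma'$. For $k>j$ and $z\in\Gamma'$,
$$\tau\sum_{i=1}^k k^{\,k+1-i}z_i\ \ge\ k^{\,k+1-j}\Big(c-\frac1{k-1}\Big).$$
Hence $o_k=\tau$ on $\Gamma'$ for all large $k$. Also $q$ is injective on $\Gamma'$, so $q(\Gamma')$ is an arc and $J=h(q(\Gamma'))$ is an interval of positive length. Choose $k_0$ so that $J$ has length at least $2\cdot6^{-k_0}$ and $o_k=\tau$ on $\Gamma'$ for all $k\ge k_0$.

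Every interval of length at least $2\cdot6^{-k}$ contains a closed interval of length $\frac13 6^{-k}=2\cdot6^{-k-1}$ on which $\sigma_k\tau\cos(2\pi6^kt)\ge\frac12$. By nested intervals, some $t\in J$ satisfies this inequality for all $k\ge k_0$. Any $z\in\Gamma'$ with $h(q(z))=t$ satisfies (2.2). □

## 3. The constraint set

We first perturb the norm of $\ell_2$. At points with rapidly decreasing coordinates, its $k$th partial derivative will be nearly a multiple of $\psi_k$.

**Proposition 3.1.** *There are a norm $\rho$ on $\ell_2$, of class $C^2$ away from the origin, and numbers $\alpha_k>0$ with $\sum_k\alpha_k\le\frac14$, such that the following hold.*

(a) *We have $\frac12|z|\le\rho(z)\le\frac32|z|$, and for $z,z'\ne0$,*
$$\langle\nabla\rho(z)-\nabla\rho(z'),z-z'\rangle\ \ge\ \frac{|z|+|z'|}4\,\Big|\frac z{|z|}-\frac{z'}{|z'|}\Big|^2. \tag{3.1}$$

(b) *Let $R\ge1$ and let $\Gamma$ be an arc in*
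$$S_R=\{z\in S:|z_k|\le R\alpha_k\ \text{ for all }k\}.$$
*Then the vectors $v\in\ell_2$ for which $\langle\nabla\rho(\cdot),v\rangle$ is constant on $\Gamma$ form a finite dimensional subspace.*

**Proof.** Let $\Pi_k$ be the projection onto the first $k$ coordinates. By the Weierstrass theorem, followed by taking the odd part, there is an odd polynomial $\varphi_k$ in $z_1,\dots,z_k$ with
$$|\varphi_k(z)-\psi_k(\Pi_kz)|\le\tfrac18\qquad(z\in B). \tag{3.2}$$
Put $G_k(z)=z_k\varphi_k(z/|z|)$ and $G_k(0)=0$. This function is even, positively homogeneous of degree one, and smooth away from $0$. Choose $L_k\ge1$ bounding $|G_k|$, $|\nabla G_k|$, $\|\nabla^2G_k\|$ and $|\nabla\varphi_k|$ on $S$. Set $\delta_k=2^{-k-1}/L_k$, so that $\sum_k\delta_kL_k=\frac12$, and define
$$\rho(z)=|z|+\sum_{k\ge1}\delta_kG_k(z).$$
The series and its first two derivatives converge locally uniformly away from $0$. The bounds on $\rho$ in (a) are immediate.

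Let $z\in S$, and write $v^\perp=v-\langle v,z\rangle z$. The Hessian form of $|\cdot|$ at $z$ is $|v^\perp|^2$. Homogeneity gives $\nabla^2G_k(z)z=0$, so
$$|\langle\nabla^2G_k(z)v,v\rangle|\le L_k|v^\perp|^2 .$$
Thus $\rho-\frac12|\cdot|$ has a positive semidefinite Hessian away from $0$. It is therefore convex on every segment that misses $0$, and by continuity it is convex everywhere. It follows that $\rho$ is a norm, and that the left side of (3.1) is at least
$$\frac12\Big\langle\frac z{|z|}-\frac{z'}{|z'|},\,z-z'\Big\rangle .$$
This expression equals the right side of (3.1), which proves (a).

We now choose the $\alpha_k$. The weak topology of $B$ is given by the metric $\sum_i2^{-i}|z_i-z_i'|$, which is at most $|z-z'|$. By compactness there is $\eta_k>0$ such that
$$|\psi_k(z)-\psi_k(z')|\le\tfrac18\qquad(z,z'\in B,\ |z-z'|\le\eta_k). \tag{3.3}$$
Put $m_k=\min\{\delta_k,\eta_k\}/k$ and $\alpha_i=2^{-i}\min_{k\le i}m_k$. Then
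$$t_k:=\sum_{i\ge k}\alpha_i\le m_k ,$$
and in particular $t_1\le\delta_1\le\frac14$.

Let $z\in S_R$. Since $\partial_k\varphi_j=0$ for $j<k$, differentiation gives
$$\partial_k\rho(z)-\delta_k\varphi_k(z)=z_k+\sum_{j\ge k}\delta_jz_j\,\partial_k\varphi_j(z)-z_k\sum_{j\ge1}\delta_jz_j\langle\nabla\varphi_j(z),z\rangle .$$
The three terms on the right are bounded in absolute value by $Rt_k$, $Rt_k/2$ and $Rt_k/2$. For $k\ge16R$ these bounds add up to at most $\delta_k/8$, and also $|z-\Pi_kz|\le Rt_k\le\eta_k$. With (3.2) and (3.3) we obtain
$$\Big|\frac{\partial_k\rho(z)}{\delta_k}-\psi_k(z)\Big|\le\frac38\qquad(z\in S_R,\ k\ge16R). \tag{3.4}$$

Given $\Gamma\subset S_R$, take $k_0$ from Lemma 2.3 and enlarge it so that $k_0\ge16R$. Let $v\ne0$ have $v_k=0$ for $k<k_0$, and choose signs with $\sigma_kv_k=|v_k|$. By (2.2) and (3.4), some $z\in\Gamma$ has $\sigma_k\partial_k\rho(z)>0$ for all $k\ge k_0$. Then $\langle\nabla\rho(z),v\rangle>0$. The opposite signs give a point of $\Gamma$ where this pairing is negative.

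Hence the projection onto the first $k_0-1$ coordinates is injective on the subspace in (b). □

**Definition 3.1.** Let $X$ be separable and infinite dimensional. Let $C_0\subset X$ be the convex hull of a nonempty finite set, and let $0<\varepsilon\le1$. Choose vectors $e_k\in X$ with dense linear span and $\|e_k\|\le\varepsilon$. Define $V:\ell_2\to X$ and $T=V^*:X^*\to\ell_2$ by
$$Vw=\sum_k\alpha_kw_ke_k,\qquad Tu=(\alpha_k\langle u,e_k\rangle)_k ,$$
and put
$$C=C_0+V(\partial\rho(0)). \tag{3.5}$$

The operator $V$ is compact and $T$ is injective. The set $\partial\rho(0)$ is convex and weakly compact, and lies between $\frac12B$ and $\frac32B$. Therefore $C$ is compact and convex, has dense affine hull, and is within Hausdorff distance $\varepsilon$ of $C_0$. For $u\ne0$ we write $z(u)=Tu/|Tu|$.

**Proposition 3.2.** *Let $C$ be given by* (3.5).

(a) *If $x\in C$ and $0\ne u\in(C-x)^-$, then $x\in C_0+V\nabla\rho(z(u))$.*

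(b) *If also $x'\in C$ and $0\ne u'\in(C-x')^-$, then*
$$\langle u-u',x-x'\rangle\ \ge\ \tfrac14(|Tu|+|Tu'|)\,|z(u)-z(u')|^2. \tag{3.6}$$

(c) *The normal cone is $\{0\}$ at each point of $\operatorname{qri}C$, and is a ray at every other point of $C$. All points of a convex subset of $C\setminus\operatorname{qri}C$ have the same normal ray.*

**Proof.** Write $x=c+Vw$ with $c\in C_0$ and $w\in\partial\rho(0)$. Since $x$ maximizes $u$ on $C$, the point $c$ maximizes $u$ on $C_0$, and $w$ maximizes $Tu$ on $\partial\rho(0)$. The latter means that $w\in\partial\rho(Tu)=\{\nabla\rho(z(u))\}$. This proves (a).

Decompose $x'$ in the same way. Then $\langle u-u',c-c'\rangle\ge0$, and (b) follows from (3.1) applied to $Tu$ and $Tu'$.

Taking $x'=x$ in (3.6) and using the injectivity of $T$, we see that any two nonzero normals at $x$ are positive multiples of each other. This gives the first statement of (c). The second holds because a normal at the midpoint of a segment in $C$ is a normal at both endpoints. □

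## 4. Characterization of the multiplier rule I: compact sets

Throughout this section $C$ is given by (3.5). Since $C$ is compact, every feasible program (P) has a solution. We first show that multipliers are exceptional whenever (PF) fails.

**Theorem 4.1.** *Let $b\in A(C)$ and suppose that* (PF) *fails. Assume one of the following:*

(i) *$f=0$ and $\dim\ker A\ge2$;*

(ii) *$f$ is convex and continuously Fréchet differentiable, and $\dim\ker A=\infty$.*

*Then the set $G$ of those $y\in X^*$ for which $f-y$ has a multiplier is meager in the norm topology.*

**Proof.** By (2.1), each $y\in G$ has a representation
$$y\in f'(x)+u+N,\qquad x\in F,\quad u\in(C-x)^-. \tag{4.1}$$

For every $u_0\in X^*$, the set
$$E(u_0)=f'(C)+\mathbb Ru_0+N$$
is nowhere dense. To see this, consider its image in $X^*/(\mathbb Ru_0+N)$. In case (i) the image is one point of a nonzero space. In case (ii) it is a compact subset of an infinite dimensional space. In both cases it is closed with empty interior, and the quotient map is open.

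If $F\cap\operatorname{qri}C=\emptyset$, then Proposition 3.2(c) gives $G\subset E(u_0)$ for some $u_0$, and we are done. So assume that $A$ has infinite rank.

For $R\in\mathbb N$, let $G_R$ consist of the points having a representation (4.1) with
$$|Tu|\ge1/R,\qquad \|u\|\le R\,|Tu| .$$
Since $T$ is injective, $G\subset E(0)\cup\bigcup_RG_R$. It suffices to prove that each $G_R$ is nowhere dense. Suppose instead that $G_R\cap U$ is dense in an open ball $U$.

Fix such a representation $(x,u)$ for each $y\in G_R\cap U$, and put $\gamma(y)=z(u)$. Since $|(Tu)_k|\le\alpha_k\|u\|$, we have $\gamma(y)\in S_R$. Let $y,y'$ have representations $(x,u)$ and $(x',u')$. The difference $x-x'$ lies in $\ker A$ and so is annihilated by $N$. The monotonicity of $f'$ and (3.6) give
$$\langle y-y',x-x'\rangle\ \ge\ \langle u-u',x-x'\rangle\ \ge\ \frac1{2R}|\gamma(y)-\gamma(y')|^2 .$$
Consequently
$$|\gamma(y)-\gamma(y')|^2\le2R\,(\operatorname{diam}C)\,\|y-y'\| .$$
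As $S_R$ is closed in $\ell_2$, the map $\gamma$ extends to a continuous map $\gamma:U\to S_R$.

If $\gamma$ were constant, all the chosen normals would be multiples of one $u_0$. Then $G_R\cap U\subset E(u_0)$, contrary to density. So $\gamma$ is nonconstant on some segment of $U$, and $\gamma(U)$ contains an arc $\Gamma$.

Let $N_0=N\cap(C_0-C_0)^\perp$. This subspace has finite codimension in $N$, so it is infinite dimensional. Each $n\in N_0$ is constant on $F$ and on $C_0$. By Proposition 3.2(a), the function
$$y\mapsto\langle n,V\nabla\rho(\gamma(y))\rangle=\langle\nabla\rho(\gamma(y)),Tn\rangle$$
is constant on $G_R\cap U$, and by continuity it is constant on $U$. Thus $\langle\nabla\rho(\cdot),v\rangle$ is constant on $\Gamma$ for every $v$ in the infinite dimensional space $T(N_0)$. This contradicts Proposition 3.1(b). □

Our main result follows.

**Theorem 4.2.** *Let $X$ be an infinite dimensional separable Banach space. Every nonempty compact convex subset of $X$ is a Hausdorff limit of compact convex sets $C$ that have dense affine hull and the following property. For every Banach space $Y$, every operator $A:X\to Y$ with $\dim\ker A\ge2$, and every $b\in A(C)$, these statements are equivalent:*

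(a) *every continuous convex objective has a multiplier;*

(b) *every continuous linear objective has a multiplier;*

(c) *the linear objectives that have a multiplier form a nonmeager subset of $X^*$;*

(d) *$A$ has finite rank and $A\hat x=b$ for some $\hat x\in\operatorname{qri}C$.*

**Proof.** A compact convex set is a Hausdorff limit of convex hulls of finite sets, and hence of sets of the form (3.5). For such a set, (a) ⇒ (b) is trivial and (b) ⇒ (c) is Baire's theorem. Theorem 4.1(i) gives (c) ⇒ (d), and Lemma 2.1(b) gives (d) ⇒ (a). □

**Remark 4.1.** The bound on $\dim\ker A$ cannot be lowered for any compact convex set with more than one point. Take a functional $u$ that is nonconstant on the set, with a maximizer $x_+$ and a minimizer $x_-$. Let $D$ be the line through these points, and let $A$ be the quotient map by its direction. Then $F=[x_-,x_+]$. The normal cone to $F$ is $N\pm\mathbb R_+u$ at $x_\pm$, and is $N$ at the other points. So (LM) holds, although $A$ has infinite rank.

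We now apply Theorem 4.1 to the infinite constrained interpolation problem of [7] and [12, Section 5]. The usual method computes the best approximation to $y$ from $F$ in the form $P_C(y+A^*\lambda)$, where $P_C$ is the metric projection.

**Corollary 4.1.** *Let $X$ be a Hilbert space and let $C$ be given by* (3.5). *Suppose that $A$ has infinite rank and infinite dimensional kernel, and that $b\in A(C)$. Then, for all $y$ outside a meager set, the equation*
$$AP_C(y+A^*\lambda)=b$$
*has no solution $\lambda$.*

**Proof.** If $\lambda$ is a solution, then $x=P_C(y+A^*\lambda)$ is feasible and $y+A^*\lambda-x\in(C-x)^-$. Thus $\frac12\|\cdot\|^2-y$ has the multiplier $-\lambda$. Apply Theorem 4.1(ii). □

The failure can also be seen in the finite truncations, each of which does have multipliers.

**Corollary 4.2.** *Let $C$ be given by* (3.5), *and let $a_1,a_2,\ldots\in X^*$ span an infinite dimensional space. Suppose that*
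$$D=\{x:\langle a_i,x\rangle=\beta_i\ \text{ for all }i\}$$
*has dimension at least two and meets $\operatorname{qri}C$. For $y\in X^*$, let $\lambda^m$ be any multiplier for minimizing $-y$ over $C$ subject to the first $m$ equations. Then, for all $y$ outside a meager set,*
$$\Big\|\sum_{i\le m}\lambda_i^ma_i\Big\|\to\infty .$$

**Proof.** The multipliers exist by Lemma 2.1(b). Let $A$ be the quotient map by $D-D$, so that the range of $A^*$ is $N$. Put $n_m=\sum_{i\le m}\lambda^m_ia_i\in N$. If $x_m$ solves the $m$th truncation, then $y-n_m\in(C-x_m)^-$.

Suppose that $(n_m)$ has a bounded subsequence. Along a further subsequence, $n_m\to n\in N$ weak\* and $x_m\to x\in F$ in norm. In the limit $y-n\in(C-x)^-$, so $-y$ has a multiplier for the full system. By Theorem 4.1(i), such $y$ form a meager set. □

## 5. Characterization of the multiplier rule II: cones and the closure of sums

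We next pass from compact sets to cones.

**Theorem 5.1.** *Every infinite dimensional separable Banach space contains a closed convex cone $\widetilde C$, with dense span, that has the following property. Let $A$ be an operator on the space with $\dim\ker A\ge3$, and suppose that $Ax=b$ has a nonzero solution in $\widetilde C$. For* (P) *with constraint set $\widetilde C$, these statements are equivalent:*

(a) (LM) *holds;*

(b) *every continuous linear objective for which* (P) *has a solution has a multiplier;*

(c) (PF) *holds.*

**Proof.** Write the space as $\mathbb R\times X$. Take $C\subset X$ from (3.5), and put
$$\widetilde C=\{(t,tx):t\ge0,\ x\in C\}.$$
This cone is closed and has dense span. For $t>0$ and $x\in C$,
$$(\widetilde C-(t,tx))^+=\{(\langle u,x\rangle,-u):u\in(C-x)^-\}. \tag{5.1}$$
In particular, $(t,tx)\in\operatorname{qri}\widetilde C$ if $x\in\operatorname{qri}C$. In view of Lemma 2.1(b), only (b) ⇒ (c) needs proof.

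Let
$$M=A^{-1}(\mathbb Rb),\qquad D'=\{x:(1,x)\in M\},\qquad F'=C\cap D' .$$
If $b\neq0$, choose $\lambda_0$ with $\langle\lambda_0,b\rangle=1$ and put $\ell=A^*\lambda_0$. If $b=0$, put $\ell(t,x)=t$. In either case, whenever $x\in F'$ and $\ell(1,x)>0$, the point
$$\tilde x=(1,x)/\ell(1,x)$$
is feasible. Since there is a nonzero feasible point, $\ell(1,\cdot)$ is positive somewhere on $F'$. The closed affine set $D'$ has dimension $\dim M-1\ge2$.

Write $\ell=(r_0,y_0)$. A maximizer of $y$ on $F'$ maximizes $y_0$ to within $(\operatorname{diam}C)\|y-y_0\|$. So there is an open ball $U$ about $y_0$ such that, for $y\in U$, every maximizer $x$ of $y$ on $F'$ has $\ell(1,x)>0$.

Fix such $y$ and $x$. The functional $\phi=(\langle y,x\rangle,-y)$ is nonnegative on $\widetilde C\cap M$ and vanishes at $\tilde x$. Thus $\tilde x$ solves (P) with objective $\phi$. By (b) and (5.1), there are $\lambda$ and $u\in(C-x)^-$ with
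$$\phi+A^*\lambda=(\langle u,x\rangle,-u).$$
Hence $A^*\lambda$ vanishes at $\tilde x$. It also vanishes on $\ker A$, and therefore on $M$. Its second component $y-u$ is consequently constant on $D'$.

We have shown that, for every $y\in U$, the objective $-y$ has a multiplier for the program over $C\cap D'$, with $D'$ described by the quotient map by $D'-D'$. By Theorem 4.1(i), $D'$ has finite codimension and contains a point $\hat x\in\operatorname{qri}C$. Thus $M$ has finite codimension, and $A$ has finite rank.

Finally, take $x\in F'$ with $\ell(1,x)>0$. For small $\theta>0$, the point $x'=(1-\theta)x+\theta\hat x$ lies in $F'\cap\operatorname{qri}C$ and has $\ell(1,x')>0$. Then $(1,x')/\ell(1,x')$ is a feasible point of $\operatorname{qri}\widetilde C$. □

For the polar cone we obtain a converse to Lemma 2.1(c), the local compactness criterion used in [12].

**Theorem 5.2.** *Infinite dimensional separable Hilbert space $H$ contains a closed convex pointed cone $K$, with nonempty interior, that has the following property. For a closed subspace $L$ of codimension at least three, $K+L$ is closed if and only if*

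(i) *$L\cap\operatorname{int}K\ne\emptyset$, in which case $K+L=H$; or*

(ii) *$L$ is finite dimensional and $K\cap L=\{0\}$.*

**Proof.** Write $H=\mathbb R\times\ell_2$ and let
$$K=\widetilde C^+=\{(r,-u):r\ge\max_{x\in C}\langle u,x\rangle\}.$$
This cone has interior because $C$ is bounded, and is pointed because $\widetilde C$ has dense span. Condition (i) is plainly sufficient, and (ii) is sufficient by Lemma 2.1(c).

Suppose that $K+L$ is closed and that (i) fails. Put $M=L^\perp$. Separating $L$ from $\operatorname{int}K$ gives a nonzero point of $K^+\cap M=\widetilde C\cap M$. Consider (P) over $\widetilde C$, with $A$ the orthogonal projection onto $L$ and $b=0$.

If a linear objective $\phi$ has a minimizer $x$, then $\phi(x)=0$ and
$$\phi\in(\widetilde C\cap M)^+=\overline{K+L}=K+L .$$
Write $\phi=k+l$ with $k\in K$ and $l\in L$. Then $k(x)=0$, so $k\in(\widetilde C-x)^+$, and $\phi$ has a multiplier.

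By Theorem 5.1, $L$ is finite dimensional and there is $\hat x\in M\cap\operatorname{qri}\widetilde C$. Every element of $K\cap L$ vanishes at $\hat x$, and so belongs to $(\widetilde C-\hat x)^+=\{0\}$. Thus (ii) holds. □

The sets $C$ and $\widetilde C$ span dense proper subspaces. We close this section by showing that in Hilbert space they cannot be replaced by generating sets.

**Theorem 5.3.** *Let $H$ be a Hilbert space, and let $C\subset H$ be closed and convex with $\operatorname{cone}(C-C)=H$. Let $\hat x\in C$. Then every infinite dimensional closed subspace $N_0$ contains an infinite dimensional closed subspace $N$ such that, for the orthogonal projection $A:H\to N$,*
$$A\hat x\in\operatorname{int}A(C).$$
*In particular,* (LM) *holds for the system $Ax=A\hat x$, which has infinite rank.*

**Proof.** Translate so that $\hat x=0$. Let $W$ be the intersection of $C$ with the unit ball, and put $p(u)=\max_{x\in W}\langle u,x\rangle$. The set $W-W$ is weakly compact, convex, symmetric and absorbing. By Baire's theorem it contains a ball of some radius $c>0$ about the origin. Hence $p$ is sublinear and
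$$0\le p(u)\le\|u\|,\qquad p(u)+p(-u)\ge c\|u\|. \tag{5.2}$$

It suffices to find $N$ and $\eta>0$ with $p\ge\eta\|\cdot\|$ on $N$. Indeed, the closed convex set $A(W)$ has support function $p|_N$, so it then contains the ball of radius $\eta$ in $N$.

Suppose that no such $N$ exists, and fix an integer $s\ge1$. We define infinite dimensional closed subspaces $N_0\supset N_1\supset\dots\supset N_s$. Given $N_{i-1}$, choose successively an orthonormal sequence $(a^i_k)_k$ in it with $p(a^i_k)\le2^{-k}/s$. Let $N_i$ be the closed span of the vectors $a^i_{2k}-a^i_{2k-1}$.

Take a unit vector $z\in N_s$. For each $i\le s$, expand $z$ and define $v_i$ by
$$z=\sum_kt^i_k\,(a^i_{2k}-a^i_{2k-1}),\qquad v_i=\sum_k|t^i_k|\,(a^i_{2k}+a^i_{2k-1}).$$
Then $v_i$ is a unit vector of $N_{i-1}$ orthogonal to $N_i$. So $v_1,\dots,v_s$ are orthonormal, and their average $v$ has norm $s^{-1/2}$.

Both $v_i+z$ and $v_i-z$ are series in the $a^i_k$ with coefficients in $[0,2]$. Hence $p(v_i\pm z)\le2/s$, and by convexity $p(v\pm z)\le2/s$. Now (5.2) gives
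$$c\le p(z)+p(-z)\le p(v+z)+p(v-z)+2p(-v)\le\frac4s+\frac2{\sqrt s},$$
which is false for large $s$. This proves the interior point assertion, and (LM) follows from Lemma 2.1(a). □

## 6. Conclusion

We have exhibited constraint sets on which the theory of partially finite programs is complete, apart from the degenerate systems excluded in Table 1.

**Table 1.** Results and accompanying assumptions

| Set | Infinite dimensional space | Assumptions | Result |
|---|---|---|---|
| $C$ of (3.5) | separable Banach | $\dim\ker A\ge2$; $b\in A(C)$ | (LM) ⇔ (PF) |
| $\widetilde C$ | separable Banach | $\dim\ker A\ge3$; a nonzero feasible point | (LM) ⇔ (PF) |
| $K=\widetilde C^+$ | separable Hilbert | $L$ a closed subspace; $\operatorname{codim}L\ge3$; $L\cap\operatorname{int}K=\emptyset$ | $K+L$ closed ⇔ $\dim L<\infty$ and $K\cap L=\{0\}$ |
| any closed convex $C$ | Hilbert | $\operatorname{cone}(C-C)$ is the whole space | (LM) holds for some system of infinite rank |

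A multiplier theorem for systems of infinite rank and nullity at least two must therefore use some special structure of the constraint set. By Theorem 4.2, such a theorem applies to no feasible system at all for a dense family of compact convex sets. In Hilbert space, generation is enough structure to give some infinite systems with multipliers. We do not know which other Banach spaces share this property.
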